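\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\low}{\textit{\textbf{l}}}
\newcommand{\upp}{\textit{\textbf{u}}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\begin{document}

\begin{center}
{\LARGE\bfseries A Short Proof of the Uniqueness Theorem for\\[2mm] Double Successive Rough Set Approximations}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{6mm}

\noindent\textbf{Abstract.} Let $E_1$ and $E_2$ be equivalence relations on a finite non-empty set, with lower approximation operators $L_1, L_2$ and upper approximation operators $U_1, U_2$. Gopaulsingh gave four conditions which hold exactly when the composite $L_2L_1$ determines the ordered pair $(E_1,E_2)$. We give a short, self-contained proof of this theorem. The composite carries the same information as a square table, and exchanging the two relations transposes the table. Two solutions can therefore be compared directly, with no reconstruction algorithm, and one argument serves for both relations. The same table gives short proofs that Gopaulsingh's algorithm for $L_2L_1$ is correct and of the uniqueness theorems for $U_2U_1$, $U_2L_1$ and $L_2U_1$.

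\vspace{5mm}
\noindent\textbf{Keywords:} Rough Sets $\cdot$ Successive Approximations $\cdot$ Products of Equivalence Relations $\cdot$ Unique Decomposition

\section{Recovering Successive Approximations}

Suppose that each subset of a finite set $V$ is approximated from below twice, first by an equivalence relation $E_1$ and then by an equivalence relation $E_2$, and that only the final results are recorded. Sometimes these results identify both relations and sometimes they do not. The main theorem of Gopaulsingh \cite[Theorem 4.4]{G} separates the two cases. The pair can be identified exactly when, for each of the two relations, different classes have different upper approximations under the other relation, and every class meets some class of the other relation in a single point.

The proof in \cite{G} runs through a reconstruction algorithm. A proposition on minimum pre-images, three lemmas and a repeated merging of classes show that the algorithm finds the coarsest solution \cite[Theorem 4.1]{G}. A second theorem decides whether there is a finer solution, by comparing minimal pre-images of minimal output sets \cite[Theorem 4.3]{G}. At each stage the two relations receive separate arguments. The problem is also treated in the thesis \cite{GT}. We know of no proof by another author, and our comparisons are with \cite{G}.

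The proof given here makes three simplifications. First, it compares two solutions directly, so the algorithm and the existence of a coarsest solution are not needed. Second, it establishes the symmetry between $E_1$ and $E_2$ at the outset, which removes half of the cases; in \cite[Section 4.2]{G} this symmetry is a consequence of the finished theorem. Third, it excludes finer solutions by a single inclusion, displayed as (\ref{eq:key}) below.

Several ingredients are known. The correspondence between relations and operators on a powerset goes back to J\'onsson and Tarski \cite{JT}; for its rough set form see Yao \cite{Y}. It is standard that composing two lower approximations amounts to multiplying their relations; see J\"arvinen, Kov\'acs and Radeleczki \cite[Lemma 2.1]{JKR}, who also group points with equal neighbourhoods in their study of tolerances \cite[Proposition 2.5]{JKR}. Chajda and L\"anger \cite{CL} use incidence matrices to factor a binary relation when one factor is given. From \cite{G} we keep the merging and splitting of classes which show that the conditions are necessary, and the description of the least set whose output contains a given class (Claim 1 in the proof of Theorem 4.1 there). Everything that we use is proved below.

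Section 2 fixes the notation. The whole proof of the main theorem consists of Section 3 and the three steps following Theorem \ref{main}. Section 4.2 then treats the algorithm, and Sections 5 to 7 treat the other three operators.

\section{Basic Concepts}

Throughout, $V$ is a finite non-empty set, $\mathcal{P}(V)$ is its powerset and $-X = V\setminus X$. For an equivalence relation $E$ on $V$, we write $[x]_E$ for the class of $x$. The \emph{lower} and \emph{upper approximations} of $X\subseteq V$ in the sense of Pawlak \cite{P} are
\[
\low_E(X)=\{x\in V \mid [x]_E\subseteq X\},\qquad
\upp_E(X)=\{x\in V \mid [x]_E\cap X\neq\emptyset\}.
\]
Thus $\upp_E(X)$ is the union of the classes which meet $X$, and $\upp_E(X)=-\low_E(-X)$. We write $F\leq E$ when $F\subseteq E$, that is, when $F$ is finer than $E$.

A \emph{pair} always means an ordered pair $(E_1,E_2)$ of equivalence relations on $V$. With $L_i=\low_{E_i}$ and $U_i=\upp_{E_i}$, the pair \emph{generates} the operator $L_2L_1\colon X\mapsto L_2(L_1(X))$, and it is called a \emph{solution} of that operator. The solution is \emph{unique} if no other pair generates the same operator in this way. We use the same terms for $U_2U_1$, $U_2L_1$ and $L_2U_1$.

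\section{The Table of a Successive Approximation}

\begin{definition}
The \textbf{table} of a pair $(E_1,E_2)$ has its rows and columns indexed by $V$. Position $(x,y)$ is \textbf{marked} iff $[x]_{E_2}\cap[y]_{E_1}\neq\emptyset$.
\end{definition}

\noindent This is the incidence matrix of the relational product of $E_2$ and $E_1$. It resembles the incidence graph of \cite[Definition 4.1]{G}, but it is indexed by points instead of classes, so the tables of different pairs can be compared. Reading each row and column as the set of its marked indices, we have
\begin{equation}\label{eq:rows}
\row(x)=\upp_{E_1}([x]_{E_2}),\qquad \col(y)=\upp_{E_2}([y]_{E_1}).
\end{equation}
By definition, the table of $(E_2,E_1)$ is the transpose of the table of $(E_1,E_2)$.

\begin{lemma}\label{table}
Two pairs generate the same $L_2L_1$ operator iff they have the same table.
\end{lemma}

\begin{proof}
For $x\in V$ and $X\subseteq V$,
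\begin{equation}\label{eq:LL}
x\in L_2L_1(X)\iff [z]_{E_1}\subseteq X \text{ for all } z\in[x]_{E_2}\iff \row(x)\subseteq X.
\end{equation}
So the rows determine the operator. Conversely, the operator determines $\row(x)$ as the least set whose output contains $x$.
\end{proof}

\section{Decomposing $L_2L_1$ Approximations}

Two small cases show what a table does and does not reveal.

\vspace{3mm}
\noindent\textbf{Example 4.1} (the pair in \cite[Example 4.1]{G}). Let $E_1$ have classes $\{a,c\},\{b\},\{d,e\}$ and let $E_2$ have classes $\{a,b\},\{c,d\},\{e\}$. The table is
\[
\begin{array}{c|ccccc}
 & a & b & c & d & e\\ \hline
a & \bullet & \bullet & \bullet & & \\
b & \bullet & \bullet & \bullet & & \\
c & \bullet & & \bullet & \bullet & \bullet\\
d & \bullet & & \bullet & \bullet & \bullet\\
e & & & & \bullet & \bullet
\end{array}
\]
Grouping equal rows gives back $E_2$, and grouping equal columns gives back $E_1$.

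\vspace{3mm}
\noindent\textbf{Example 4.2.} Let $V=\{a,b,c,d\}$, let $E_1$ have classes $\{a,b,c\},\{d\}$ and let $E_2$ have classes $\{a,b\},\{c,d\}$. Then $\row(a)=\row(b)=\{a,b,c\}$ and $\row(c)=\row(d)=V$. Grouping again gives back both relations. However, splitting $\{a,b\}$ into $\{a\}$ and $\{b\}$ changes no row, so the operator has a second solution.

\subsection{Characterising Unique Solutions}

\begin{theorem}[{Gopaulsingh \cite[Theorem 4.4]{G}}]\label{main}
Let $V$ be a finite non-empty set and let $(E_1,E_2)$ be a solution of an $L_2L_1$ operator on $\mathcal{P}(V)$. This solution is unique iff all of the following hold:

\vspace{2mm}
\noindent (i) distinct $E_2$-classes $A,A'$ satisfy $\upp_{E_1}(A)\neq\upp_{E_1}(A')$;

\vspace{1mm}
\noindent (ii) distinct $E_1$-classes $B,B'$ satisfy $\upp_{E_2}(B)\neq\upp_{E_2}(B')$;

\vspace{1mm}
\noindent (iii) every $E_2$-class meets some $E_1$-class in exactly one point;

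\vspace{1mm}
\noindent (iv) every $E_1$-class meets some $E_2$-class in exactly one point.
\end{theorem}

\begin{proof}
By Lemma \ref{table}, the solutions are the pairs with the same table as $(E_1,E_2)$. Reversing every pair transposes every table, and exchanges (i) with (ii) and (iii) with (iv). This is the symmetry used below.

\vspace{2mm}
\noindent $(\Leftarrow)$ Assume (i)--(iv), and let $(F_1,F_2)$ have the same table as $(E_1,E_2)$.

\vspace{2mm}
\noindent\textbf{Step 1.} By (\ref{eq:rows}), $F_2$-equivalent points have equal rows. By (i), points with equal rows are $E_2$-equivalent. Hence $F_2\leq E_2$, and by symmetry $F_1\leq E_1$.

\vspace{2mm}
\noindent\textbf{Step 2.} Let $A$ be an $E_2$-class. By (iii) there is a point $v$ with $A\cap[v]_{E_1}=\{v\}$. For each $x\in A$, position $(x,v)$ is then marked in the common table, so
\begin{equation}\label{eq:key}
\emptyset\neq[x]_{F_2}\cap[v]_{F_1}\subseteq A\cap[v]_{E_1}=\{v\}.
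\end{equation}
Thus every point of $A$ is $F_2$-equivalent to $v$. Hence $F_2=E_2$, and by symmetry $F_1=E_1$.

\vspace{2mm}
\noindent $(\Rightarrow)$ Suppose that a condition fails. By symmetry we may take it to be (i) or (iii).

\vspace{2mm}
\noindent\textbf{Step 3.} Keep $E_1$ fixed. If (i) fails for $A$ and $A'$, replace these two classes by $A\cup A'$. If (iii) fails for $A$, then every non-empty intersection of $A$ with an $E_1$-class has at least two points. Form $P$ by choosing one point from each such intersection, and replace $A$ by $P$ and $A\setminus P$. Both parts meet exactly the same $E_1$-classes as $A$, and in particular they are non-empty. In either case $E_2$ has changed while no row $\upp_{E_1}([x]_{E_2})$ has changed, so we have a second solution.
\end{proof}

\noindent\textbf{Examples 4.1 and 4.2} (\emph{revisited}). Conditions (i) and (ii) say that grouping equal rows and equal columns gives back the pair, so they hold in both examples. In Example 4.1 every non-empty intersection of an $E_1$-class with an $E_2$-class is a single point, so the solution is unique. In Example 4.2 the class $\{a,b\}$ violates (iii).

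\vspace{3mm}
\noindent\textbf{Remark 4.1.} Finiteness was used only to choose $P$. With the axiom of choice, the same proof gives Theorem \ref{main} for infinite $V$.

\subsection{Finding the Coarsest Solution}

Although the proof above does not use it, the reconstruction procedure of \cite{G} can also be checked quickly from the table.

\vspace{3mm}
\noindent\textbf{Algorithm 4.1} (Gopaulsingh \cite{G}). The input is a map $\Phi\colon\mathcal{P}(V)\to\mathcal{P}(V)$.

\vspace{2mm}
\noindent\textbf{1.} Put $a\sim_R b$ when $a$ and $b$ lie in the same outputs of $\Phi$.

\vspace{1mm}
\noindent\textbf{2.} Find the least pre-image of each non-empty output. Report failure if one does not exist.

\vspace{1mm}
\noindent\textbf{3.} Put $a\sim_S b$ when $a$ and $b$ lie in the same sets from step 2.

\vspace{1mm}
\noindent\textbf{4.} Return $(S,R)$ if $\Phi(X)=\low_R(\low_S(X))$ for all $X$. Otherwise report failure.

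\begin{theorem}[{Gopaulsingh \cite[Lemma 4.1, Theorems 4.1 and 4.3]{G}}]\label{alg}
Let $V$ be a finite non-empty set and suppose that $\Phi$ has a solution as an $L_2L_1$ operator. Then Algorithm 4.1 returns a solution $(S,R)$, and every solution $(E_1,E_2)$ has $E_1\leq S$ and $E_2\leq R$. The pair $(S,R)$ is the only solution satisfying (i) and (ii), and it is the unique solution iff it satisfies (iii) and (iv).
\end{theorem}

\begin{proof}
Take any solution $(E_1,E_2)$ and its table. By (\ref{eq:LL}), $a\sim_R b$ means that $\row(a)$ and $\row(b)$ have the same supersets, that is, $\row(a)=\row(b)$.

Given an output $Y$, put $Z=\bigcup_{x\in Y}\row(x)$. Whenever $\Phi(X)=Y$, (\ref{eq:LL}) gives $Z\subseteq X$ and $Y\subseteq\Phi(Z)\subseteq\Phi(X)=Y$. So least pre-images exist and are unions of rows. Each $\row(x)$ occurs among them, as the least pre-image of $\Phi(\row(x))$, because this output contains $x$. Hence $a\sim_S b$ means that $a$ and $b$ lie in the same rows, that is, $\col(a)=\col(b)$.

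By (\ref{eq:rows}), we now have $E_2\leq R$, with equality iff (i) holds, and $E_1\leq S$, with equality iff (ii) holds. Passing to the coarser pair $(S,R)$ removes no mark from the table. It also adds none: if $z\in[x]_R\cap[y]_S$, then $z\in\col(z)=\col(y)$, so $y\in\row(z)=\row(x)$. By Lemma \ref{table}, $(S,R)$ is a solution. As $(E_1,E_2)$ was arbitrary, a solution satisfies (i) and (ii) iff it equals $(S,R)$. The last assertion follows from Theorem \ref{main}.
\end{proof}

\section{Decomposing $U_2U_1$ Approximations}

As in \cite{G}, this case follows by taking complements.

\begin{theorem}[{Gopaulsingh \cite[Theorem 5.1]{G}}]
Let $V$ be a finite non-empty set. A solution $(E_1,E_2)$ of a $U_2U_1$ operator on $\mathcal{P}(V)$ is unique iff it satisfies (i)--(iv) of Theorem \ref{main}.
\end{theorem}

\begin{proof}
Since $U_2U_1(X)=-L_2L_1(-X)$, two pairs generate the same $U_2U_1$ operator iff they generate the same $L_2L_1$ operator. Apply Theorem \ref{main}.
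\end{proof}

\section{Decomposing $U_2L_1$ Approximations}

This operator records the first relation as well as the table, which explains why two of the four conditions disappear.

\begin{lemma}\label{mixed}
Two pairs generate the same $U_2L_1$ operator iff they have the same first relation and the same table.
\end{lemma}

\begin{proof}
By (\ref{eq:rows}), $U_2L_1(X)=\bigcup\{\col(y)\mid [y]_{E_1}\subseteq X\}$, so $E_1$ and the table determine the operator. Conversely, the $E_1$-classes are the minimal sets with non-empty output, and $\col(y)=U_2L_1([y]_{E_1})$.
\end{proof}

\begin{theorem}[{Gopaulsingh \cite[Theorem 6.3]{G}}]\label{UL}
Let $V$ be a finite non-empty set. A solution $(E_1,E_2)$ of a $U_2L_1$ operator on $\mathcal{P}(V)$ is unique iff it satisfies (i) and (iii) of Theorem \ref{main}.
\end{theorem}

\begin{proof}
By Lemma \ref{mixed}, the solutions are the pairs $(F_1,F_2)$ which have $F_1=E_1$ and the same table as $(E_1,E_2)$. With $F_1=E_1$ given, Steps 1 and 2 in the proof of Theorem \ref{main} yield $F_2=E_2$ from (i) and (iii) alone. If (i) or (iii) fails, Step 3 yields a second solution, since it keeps $E_1$ fixed.
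\end{proof}

\section{Decomposing $L_2U_1$ Approximations}

Taking complements once more settles the last case.

\begin{theorem}[{Gopaulsingh \cite[Theorem 7.1]{G}}]
Let $V$ be a finite non-empty set. A solution $(E_1,E_2)$ of an $L_2U_1$ operator on $\mathcal{P}(V)$ is unique iff it satisfies (i) and (iii) of Theorem \ref{main}.
\end{theorem}

\begin{proof}
Since $L_2U_1(X)=-U_2L_1(-X)$, two pairs generate the same $L_2U_1$ operator iff they generate the same $U_2L_1$ operator. Apply Theorem \ref{UL}.
\end{proof}

\section{Conclusion}

Gopaulsingh's four uniqueness theorems all follow from one comparison of two pairs with a common table. Conditions (i) and (ii) force any competing pair to refine the given one. Conditions (iii) and (iv) then supply, in each class, a point to which all members of the class must remain equivalent. For the two mixed operators the first relation is already determined, so only the conditions on the second relation remain.

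\end{document}
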